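\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Three-level Stochastic Linear-quadratic Stackelberg Differential Game with Observed Controls: Linear Strategies Can Lose by an Unbounded Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study discounted linear-quadratic Stackelberg differential games with stable constant coefficients, additive noise and asymmetric information, in which each player sees the controls of the players above him and learns from them. With two levels, linear strategies give the leader the same optimal value as arbitrary ones. With three levels this fails. In an explicit game with small discount rate $r$, every linear strategy costs the top leader at least a fixed positive amount, while a coin toss between two linear strategies costs $O(e^{-c/r})$. Arbitrarily large ratios also occur on open sets of coefficients. For small $r$ and outside boundary cases, we determine when the top leader can keep the private noises from the bottom player while playing the control that is optimal under secrecy. The answer is a trace condition for general strategies and an eigenvalue condition for linear ones. If the drift matrix is scalar, the top leader acts only by signalling, and some disclosure hurts the middle player, the limiting value of the game is given by a semidefinite program.

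\section{Introduction}

We consider a three-level stochastic {\it linear-quadratic} (LQ) Stackelberg differential game in which the lower players see the controls of the upper players. A control then has two roles: it moves the state, and it carries information. A small supply chain shows what can happen.

\begin{example}\label{ex}
(Deterring a leak) A retailer, a distributor and a supplier are Players 1, 2 and 3. There are two markets, with scalar Brownian shocks $W_2$ and $W_1$. The retailer's orders $u_1,u_2$, the first two coordinates of his control $v_1$, correct his stock deviations $x_1,x_3$ and create upstream loads $x_2,x_4$:
\begin{equation}
\left\{\begin{aligned}
dx_1&=(-x_1+u_1)dt+dW_2,& dx_2&=(-x_2+u_1)dt,\\
dx_3&=(-x_3+u_2)dt+dW_1,& dx_4&=(-x_4+u_2)dt,\qquad x(0)=0.
\end{aligned}\right.
\end{equation}
The three running costs, discounted at rate $r$, are
\[
3x_1^2+3x_3^2+|v_1|^2,\qquad x_1^2+6x_4^2+|v_2|^2,\qquad x_2^2+x_4^2+|v_3|^2 .
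\]
The supplier observes both shocks, the distributor observes $W_2$, and the retailer observes neither. The controls $v_2,v_3$ do not move the state, but they are seen downstream.

The supplier wants the retailer to learn nothing, while the distributor wants to tell him $W_2$. For small $r$, no linear strategy of the supplier prevents a costly leak. Suppose instead that the supplier privately draws a fair sign $\xi$ and plays $v_3=\delta\xi(W_1,W_2,0,0)$ with $\delta$ tiny. The retailer's estimates remain zero. Now the distributor can pass on $W_2$ only by giving away $\xi$. This also gives away $W_1$ forever, and on balance it hurts him.
\end{example}

Yong \cite{Yong} treated the two-level stochastic LQ game. Pan and Yong \cite{PY} and Li and Yu \cite{LY} studied several levels under full information. Shi et al.\ \cite{SWX} considered a leader who is better informed than his follower. Kang and Shi \cite{KS}, whose paper is our starting point, studied three levels with nested information, motivated by three-echelon supply chains. In these works the filtrations are fixed in advance, so a leader can use private noise without anyone learning from his control. In a supply chain, prices and orders are visible and do leak information; see Anand and Goyal \cite{AG}.

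Witsenhausen \cite{Wit} showed that signalling through controls can make linear strategies suboptimal in a team problem with a noisy observation, and Mitter and Sahai \cite{MS} showed that the loss factor is unbounded. For a committed sender with a noiseless channel, the setting of Bayesian persuasion \cite{KG}, the basic Gaussian quadratic results go the other way. Tamura \cite{Tam} and Sayin et al.\ \cite{SAB} proved that linear signals are optimal for one sender, in static and discrete-time models respectively. Velicheti et al.\ \cite{VBB} found linear equilibria for senders who commit simultaneously, using a semidefiniteness condition that is the analogue of our eigenvalue condition. Li and Norman \cite{LN} and Wu \cite{Wu} studied senders who commit in sequence, with finitely many states.

We add observation of controls to the information pattern of \cite{KS}. We work with an infinite horizon, stable constant coefficients, additive noise and private randomization, and prove the following.
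\begin{enumerate}
\item With two levels, restricting the leader to linear strategies does not change his value (Theorem \ref{t:two}). With three levels it can multiply the value by an arbitrarily large factor, even on open sets of coefficients (Theorem \ref{t:gap}). The lower bound covers linear strategies with arbitrary memory, delays and Gaussian noise.
\item For small $r$, the top leader can sustain the outcome in which the private noises stay secret, up to an exponentially small error, if a certain trace $\theta$ is negative. He cannot if $\theta>0$. For linear strategies the deciding quantity is a largest eigenvalue instead (Theorem \ref{t:sec}).
\item If the drift matrix is scalar, the top leader's control does not enter the dynamics, and some disclosure hurts the middle player, the value as $r\to0$ is given by a semidefinite program with one incentive constraint (Theorem \ref{t:val}).
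\end{enumerate}
The secret sign is related in spirit to Rivest's all-or-nothing transform \cite{Riv}, and to the linking of incentive constraints by Jackson and Sonnenschein \cite{JS}. Here it turns the middle player's choice among all filtrations into an optimal stopping problem.

Section 2 formulates the game. Section 3 treats the three players in turn. Section 4 concludes and lists what remains open.

\section{Problem formulation}

Let $W_1,W_2,W_3$ be standard Brownian motions of finite dimensions, and let $\omega_2,\omega_3$ be uniform random variables, the private lotteries of Players 2 and 3. These five objects are independent. They generate a filtration $\F$, in which the lotteries are known at time $0$. The filtration of $W_3$ is $\F^3$. All filtrations $\G=(\mathcal G_t)$ are completed subfiltrations of $\F$. We identify filtrations that agree for a.e.\ $t$. By separability of $L^2(\mathcal F_\infty)$, each may therefore be taken right-continuous.

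For $r\in(0,1]$, let $\Hs$ be the Hilbert space of measurable processes with
\[
\|u\|^2\triangleq r\,\E\int_0^\infty e^{-rt}|u(t)|^2dt<\infty .
\]
Let $\Hs(\G)$ be the subspace of $\G$-adapted processes. The orthogonal projection onto it is $(E_\G u)(t)=\E[u(t)|\mathcal G_t]$. The filtration generated by $u\in\Hs$ means that of $\int_0^\cdot u(s)ds$.

The state and the cost functionals are
\begin{gather}
dx=\Big[Ax+\sum_{i=1}^3B_iv_i\Big]dt+\sum_{i=1}^3\sigma_i\,dW_i,\qquad x(0)=0,\\
J_i=r\,\E\int_0^\infty e^{-rt}\big[\ip{Q_ix}{x}+\ip{R_iv_i}{v_i}\big]dt,\qquad i=1,2,3,
\end{gather}
with $x,v_i\in\mathbb R^n$. {\it Throughout, the coefficients are constant, $A$ is Hurwitz, $Q_i\succeq0$ and $R_i\succ0$.} Player $i$ chooses $v_i\in\Hs(\G^i)$, where
\begin{equation}\label{info}
\begin{aligned}
&\G^3\ \text{is generated by }(\omega_3,W_1,W_2,W_3),\\
&\G^2\ \text{is generated by }(\omega_2,W_2,W_3,v_3),\\
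&\G^1\ \text{is generated by }(W_3,v_2,v_3).
\end{aligned}
\end{equation}
We also use the filtration $\G^0$ generated by $(W_3,v_3)$. Thus $\G^0\subseteq\G^1\subseteq\G^2$.

\begin{remark}
Deleting the controls and lotteries from \eqref{info} gives the pattern of \cite{KS}. As there, the game is open-loop. Player 3 observes neither the state nor $v_1,v_2$, so he cannot himself react to a deviation.
\end{remark}

Player 3 commits to $v_3$ as a function of his information. Player 2 then commits to $v_2$, and Player 1 minimizes $J_1$. Player 1's optimum is unique (Theorem \ref{t:p1}), and $J_i(v_2,v_3)$ denotes the resulting cost. A message can be sent with arbitrarily small amplitude, so the leaders' infima need not be attained. We call $v_2$ an {\it $\varepsilon$-reply} to $v_3$ if $J_2(v_2,v_3)\le\inf J_2(\cdot,v_3)+\varepsilon$, where $0<\varepsilon\le1$. The pessimistic and optimistic values of Player 3 are
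\[
\overline V(r)\triangleq\inf_{v_3}\lim_{\varepsilon\downarrow0}\ \sup_{\varepsilon\text{-replies}}J_3,\qquad
\underline V(r)\triangleq\inf_{v_3}\lim_{\varepsilon\downarrow0}\ \inf_{\varepsilon\text{-replies}}J_3 .
\]
We call $v_3$ {\it linear} if $(W_1,W_2,W_3,\int_0^\cdot v_3ds)$ is a Gaussian process. This includes every causal affine functional of the noises and of auxiliary Gaussian noise. Let $\underline V_{\rm lin}(r)$ be the optimistic value over linear $v_3$. We bound $\overline V$ from above and $\underline V,\underline V_{\rm lin}$ from below, so no result depends on tie-breaking.

\section{Stackelberg equilibrium strategies}

The positive constants $c,C$ may change from line to line. They do not depend on $r$, $\varepsilon$, the strategies or the filtrations. The symbols $O(\cdot)$ and $o(1)$, the latter as $r\to0$, are uniform in the same sense. Filtrations denoted $\G$ or $\G'$ contain $\F^3$. Put
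\[
z_i(t)\triangleq\int_0^te^{A(t-s)}\sigma_i\,dW_i(s),\qquad z\triangleq z_1+z_2,\qquad (Lu)(t)\triangleq\int_0^te^{A(t-s)}u(s)ds,
\]
so that $x=z+z_3+\sum_iLB_iv_i$. For a process $u$ and a matrix $M$, write
\[
[u]\triangleq r\,\E\int_0^\infty e^{-rt}uu^\top dt,\qquad \mathcal L_rM\triangleq rM-AM-MA^\top .
\]
Let $\Gamma_i\triangleq\int_0^\infty e^{At}\sigma_i\sigma_i^\top e^{A^\top t}dt$. Its range $\mathcal R_i$ is $A$-invariant, contains the range of $\sigma_i$, and contains the values of $z_i$.

\subsection{Problem of Player 1}

Fix $\G$. The operator $L$ acts on $\Hs(\G)$ with norm at most $\int_0^\infty\|e^{At}\|dt$, and its adjoint there is
\begin{equation}\label{adj}
(L^*u)(t)=\E\Big[\int_t^\infty e^{(A^\top-r)(s-t)}u(s)ds\,\Big|\,\mathcal G_t\Big].
\end{equation}
We use the standard Hilbert space form of LQ games (see, e.g., \cite{FHH}). On $\Hs(\G)$, set $T_0=I$ and, for $i=1,2,3$,
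\begin{equation}\label{ops}
\begin{aligned}
Y_i&\triangleq T_{i-1}LB_i,& F_i&\triangleq-(R_i+Y_i^*Q_iY_i)^{-1}Y_i^*Q_iT_{i-1},\\
T_i&\triangleq T_{i-1}+Y_iF_i,& P_i&\triangleq T_i^*Q_iT_i+F_i^*R_iF_i .
\end{aligned}
\end{equation}
These operators have norm at most $C$. The form $|u|_i^2\triangleq\ip{(R_i+Y_i^*Q_iY_i)u}{u}$ lies between $c\|u\|^2$ and $C\|u\|^2$. Completing the square gives, for $u,v\in\Hs(\G)$,
\begin{equation}\label{square}
\|Q_i^{1/2}(T_{i-1}u+Y_iv)\|^2+\ip{R_iv}{v}=\ip{P_iu}{u}+|v-F_iu|_i^2 .
\end{equation}
Once a filtration $\G$ with $v_3\in\Hs(\G)$ is specified, we write
\[
m\triangleq E_\G z,\qquad f\triangleq m+z_3,\qquad g\triangleq f+LB_3v_3 .
\]

Take $\G=\G^1$. Since Player 1 sees $v_2$ and $v_3$, all three controls lie in $\Hs(\G^1)$. The error $z-m$ is orthogonal to this space, so
\begin{equation}\label{split}
J_i=\|Q_i^{1/2}(z-m)\|^2+\|Q_i^{1/2}(g+LB_2v_2+LB_1v_1)\|^2+\ip{R_iv_i}{v_i}.
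\end{equation}
The filtration $\G^1$ does not depend on $v_1$. Hence \eqref{square} with $i=1$ solves Player 1's problem.

\begin{theorem}\label{t:p1}
For admissible $v_2,v_3$, Player 1 has the unique optimal control $v_1^*=F_1(g+LB_2v_2)$, computed in $\G^1$. The resulting state is $x=(z-m)+T_1g+Y_2v_2$.
\end{theorem}

\subsection{Problem of Player 2}

By Theorem \ref{t:p1}, \eqref{split} and \eqref{square},
\begin{equation}\label{J2}
J_2=\Phi(\G^1,v_3)+|v_2-F_2g|_2^2,\qquad \Phi(\G,v_3)\triangleq\|Q_2^{1/2}(z-m)\|^2+\ip{P_2g}{g}.
\end{equation}
We first show that the two terms can be minimized separately, and then compute how $\Phi$ depends on $\G$.

\paragraph{Writing a message into a control.}
Let $\G$ be generated by $\G'$ and a real process $s\in\Hs$. For $v\in\Hs(\G)$ and a unit vector $\mathbf e$, put
\begin{equation}\label{embed}
v^\delta(t)\triangleq v(t-\delta)\mathbf 1_{\{t>\delta\}}+\delta s(t)\mathbf e .
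\end{equation}
Then $v^\delta\in\Hs(\G)$ and $v^\delta\to v$ as $\delta\downarrow0$. Moreover, $\G'$ and $v^\delta$ together generate $\G$. Indeed, $s$ is read off from $v^\delta$ on $[0,\delta]$. On each later interval of length $\delta$, the first term of \eqref{embed} is determined by information already recovered and can be subtracted.

The same construction transmits a continuous vector process $S$. Take $s=\iota(S)$, where $\iota$ is a Borel injection into $(0,1)$. This recovers $S(t)$ for a.e.\ $t$, and then for all $t$ by continuity.

Given $v_3$, call $\G$ {\it available} if it is generated by $\G^0$ and a continuous $\G^2$-adapted vector process. Every $\G^1$ is available. Conversely, for available $\G$, applying \eqref{embed} to $v=F_2g$ gives controls with $\G^1=\G$ and $J_2\to\Phi(\G,v_3)$. Therefore
\begin{equation}\label{inf2}
\inf_{v_2}J_2(v_2,v_3)=\inf_{\G\text{ available}}\Phi(\G,v_3).
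\end{equation}

\paragraph{The value of information.}
For $r\in[0,1]$, let $\mathcal K_r=L^2([0,\infty),e^{-rt}dt;\mathbb R^n)$. Define the operators \eqref{ops} on this deterministic space as well. With $k_w(t)=e^{At}w$, define symmetric matrices $\Delta_i^r$ by
\begin{equation}\label{Delta}
\ip{\Delta_i^rw}{w}\triangleq\ip{(Q_i-P_i)k_w}{k_w}_{\mathcal K_r},\qquad \Delta_i\triangleq\Delta_i^0,\qquad i=2,3.
\end{equation}
This is what Player $i$ saves when Players $1,\dots,i$ respond to a shock $w$, compared with nobody responding. Multiplication by $e^{-rt/2}$ maps $\mathcal K_r$ isometrically onto $\mathcal K_0$ and replaces $A$ by $A-\frac r2I$. Hence $\Delta_i^r$ is continuous in $r\in[0,1]$.

Let $u$ be a sum of some of $z_1,z_2,z_3$, and let $\hat u=E_\G u$. Since $u-\int_0^\cdot Au\,ds$ is an $\F$-martingale, $N=\hat u-\int_0^\cdot A\hat u\,ds$ is a $\G$-martingale. Its second moment grows at most quadratically. Thus $\hat u=e^{A\cdot}*dN$, where $(k*dN)(t)=\int_0^tk(t-s)dN(s)$. Put $\bar U=r\int_0^\infty e^{-rt}d\,\E[NN^\top](t)\succeq0$. For matrix kernels $k,k'$ with columns in $\mathcal K_r$, the It\^o isometry gives
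\[
\ip{k*dN}{k'*dN}=\tr\Big(\bar U\int_0^\infty e^{-rt}k^\top k'dt\Big),\qquad
[\hat u]=\int_0^\infty e^{-rt}e^{At}\bar Ue^{A^\top t}dt .
\]
The second identity says that $\bar U=\mathcal L_r[\hat u]$. Taking $\G=\F$ for the last statement, we get
\begin{equation}\label{pos}
\mathcal L_r[\hat u]\succeq0,\qquad \|\hat u\|^2\le C\tr\mathcal L_r[\hat u],\qquad \mathcal L_r[z_i]=\sigma_i\sigma_i^\top .
\end{equation}

The stochastic Fubini theorem, \eqref{adj} and the martingale property give $L(k*dN)=(Lk)*dN$ and $L^*(k*dN)=(L^*k)*dN$. This relation also holds for constant matrices, and is preserved by sums, products and inverses. So it holds for all the operators \eqref{ops}. Consequently $\ip{(Q_i-P_i)\hat u}{\hat u}=\tr(\Delta_i^r\mathcal L_r[\hat u])$.

Apply this with $u=z+z_3$, so that $\hat u=f$. Since $\E[mz_3^\top]=\E[zz_3^\top]=0$, we have $[f]=[m]+[z_3]$. We obtain
\begin{equation}\label{voi}
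\|Q_i^{1/2}(z-m)\|^2+\ip{P_if}{f}=j_i-\tr\big(\Delta_i^rU(\G)\big),\qquad U(\G)\triangleq\mathcal L_r[E_\G z].
\end{equation}
Here $j_i=j_i(r)\triangleq\|Q_i^{1/2}(z+z_3)\|^2-\tr(\Delta_i^r\sigma_3\sigma_3^\top)$ is bounded and does not depend on $\G$. No Gaussian property of $\G$ has been used.

\paragraph{The gain from a leak.}
Suppose that $\G'\subseteq\G$ is generated by a $\G$-Brownian motion. For $u\in\Hs(\G')$, conditioning on $\mathcal G_t$ or on $\mathcal G'_t$ in \eqref{adj} then gives the same result. So $\Hs(\G')$ is invariant under $L$ and $L^*$. Hence $E_{\G'}$ commutes with the operators \eqref{ops} of $\G$, and these restrict to the operators of $\G'$.

Let $v_3\in\Hs(\G')$ and $h=E_\G z-E_{\G'}z$, which is orthogonal to $\Hs(\G')$. The commutation gives $\Phi(\G',v_3)-\Phi(\G,v_3)=\ip{(Q_2-P_2)h}{h}$. This does not depend on $v_3$, so we may evaluate it at $v_3=0$ by \eqref{voi}. Also $[E_\G z]=[E_{\G'}z]+[h]$. Together with \eqref{J2} and \eqref{inf2}, this proves the following.

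\begin{theorem}\label{t:p2}
An admissible $v_2$ is an $\varepsilon$-reply to $v_3$ if and only if
\begin{equation}\label{reply}
\Phi(\G^1,v_3)+|v_2-F_2g|_2^2\le\Phi(\G,v_3)+\varepsilon\quad\text{for all available }\G,
\end{equation}
where the left side is computed in $\G^1$. In particular, $\|v_2-F_2g\|\le C\sqrt\varepsilon$. If $\G'\subseteq\G$ is generated by a $\G$-Brownian motion and $v_3\in\Hs(\G')$, then
\begin{equation}\label{gain}
\Phi(\G',v_3)-\Phi(\G,v_3)=\tr\big(\Delta_2^r\,\mathcal L_r[E_\G z-E_{\G'}z]\big).
\end{equation}
\end{theorem}

\subsection{Problem of Player 3}

The state equals $(z-m)+T_2f+Y_3v_3+Y_2(v_2-F_2g)$, and $\sqrt{J_3}$ is a seminorm of $(x,v_3)$. By \eqref{square}, \eqref{voi} and Theorem \ref{t:p2}, every $\varepsilon$-reply therefore satisfies
\begin{equation}\label{J3}
\big|\sqrt{J_3}-\sqrt\Psi\big|\le C\sqrt\varepsilon,\qquad \Psi\triangleq j_3-\tr\big(\Delta_3^rU(\G^1)\big)+|v_3-F_3f|_3^2 .
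\end{equation}

\subsubsection{Two levels}

Remove Player 2, that is, set $B_2=0$ and $v_2=0$. Then $J_3=\Psi$. We replace an arbitrary $\G^1$ by a Gaussian filtration with almost the same $U(\G^1)$, adapting the covariance matching argument of \cite{Tam,SAB}.

Let $\Sigma(t)$ be the covariance of $\E[z(t)|\mathcal G^1_t]$. The function $e^{-At}\Sigma(t)e^{-A^\top t}$ is nondecreasing. So $\Sigma$ is continuous off a countable set, and it is also bounded. For $0<\delta<1$ and $t_k=k\delta$, put $\Xi_k=\Sigma(t_k)-e^{A\delta}\Sigma(t_{k-1})e^{A^\top\delta}\succeq0$. Define $\hat z_0=0$ and
\[
d_k=z(t_k)-e^{A\delta}\hat z_{k-1},\qquad X_k=\operatorname{Cov}d_k,\qquad \hat z_k=e^{A\delta}\hat z_{k-1}+\Xi_kX_k^\dagger d_k+n_k .
\]
Here $\dagger$ is the pseudoinverse. The $n_k$ are independent centered Gaussian vectors drawn from $\omega_3$, with covariances $\Xi_k-\Xi_kX_k^\dagger\Xi_k$.

We claim that $\hat z_k=\E[z(t_k)|\hat z_1,\dots,\hat z_k]$ and $\operatorname{Cov}\hat z_k=\Sigma(t_k)$. Assume this for $k-1$. Then $d_k$ is independent of $\hat z_1,\dots,\hat z_{k-1}$, and $X_k-\Xi_k=\operatorname{Cov}z(t_k)-\Sigma(t_k)\succeq0$, so $n_k$ is well defined. The increment $\hat z_k-e^{A\delta}\hat z_{k-1}$ has covariance $\Xi_k$, and its covariance with $d_k$ is also $\Xi_k$. The claim for $k$ follows.

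Let $s$ run through the coordinates of $\hat z_k$ on $n$ equal parts of $[t_k,t_k+\delta^2)$, and let it vanish elsewhere. Let $\G$ be generated by $(W_3,s)$. On $[t_k+\delta^2,t_{k+1})$ we have $E_\G z=e^{A(t-t_k)}\hat z_k$. Hence $U(\G)\to U(\G^1)$ as $\delta\downarrow0$.

In this filtration, $L$ and $L^*$ preserve the processes with values in the Gaussian space spanned by $(W_3,s)$. So $F_3f$ is such a process. Applying \eqref{embed} to it gives linear strategies that generate $\G$ together with $W_3$, and whose costs tend to $j_3-\tr(\Delta_3^rU(\G))$. The original strategy costs at least $j_3-\tr(\Delta_3^rU(\G^1))$. We have proved:

\begin{theorem}\label{t:two}
In the game without Player 2, for every $r\in(0,1]$, the infimum of $J_3$ over linear strategies equals its infimum over all strategies.
\end{theorem}

\subsubsection{The secret sign}

We return to three levels. A {\it threat scheme} is a standard Brownian motion $(\nu,\nu')$, adapted to $(\omega_3,W_1,W_2)$, with the following properties. The process $W_2$ is adapted to $(\nu,\nu')$, and
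\begin{equation}\label{scheme}
\E[z(t)\,|\,\nu(s),\nu'(s),\,s\le t]=\int_0^te^{A(t-s)}G_0\,d\nu(s)+\int_0^te^{A(t-s)}G(s)\,d\nu'(s),
\end{equation}
where $G_0$ is a constant matrix, $G$ is deterministic and bounded, and
\begin{equation}\label{threat}
G(t)\to G_\infty\ \text{ as }t\to\infty,\qquad \tr(\Delta_2G_\infty G_\infty^\top)<0 .
\end{equation}
The component $\nu$, which may be absent, is what Player 3 wants to disclose. The component $\nu'$ is the threat. Constants may now also depend on the scheme.

Splitting $\omega_3$ into two lotteries, take a fair sign $\xi$ independent of $(W_1,W_2,W_3,\nu,\nu',\omega_2)$. Put
\[
S=\xi\nu',\qquad y_0(t)=\int_0^te^{A(t-s)}G_0\,d\nu(s),\qquad y(t)=\int_0^te^{A(t-s)}G(s)\,dS(s).
\]
A {\it sign strategy} is a $v_3$ for which $\G^0$ is the filtration of $(W_3,\nu,S)$ and $\|v_3-F_3(y_0+z_3)\|\le e^{-1/r}$, with $F_3$ computed in that filtration. Sign strategies exist by \eqref{embed}. Fix one, and fix an $\varepsilon$-reply.

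\paragraph{Step 1: only one bit can be leaked.}
Let $\mathbb B$ be generated by $\G^0$, $\xi$ and $\omega_2$. Since $W_2$ is adapted to $(\nu,\xi S)$, we have $\G^1\subseteq\G^2\subseteq\mathbb B$. The Brownian motion $(W_3,\nu,S)$ is independent of $(\xi,\omega_2)$. So it is a Brownian motion in $\mathbb B$, and hence in $\G^1$. By \eqref{scheme}, $E_{\mathbb B}z=y_0+\xi y$. Therefore
\[
E_{\G^0}z=y_0,\qquad E_{\G^1}z=y_0+h,\qquad h=py,\qquad p(t)\triangleq\E[\xi|\mathcal G^1_t].
\]
Since $\G^0$ is available, \eqref{reply} and \eqref{gain} give
\begin{equation}\label{part}
\tr(\Delta_2^r\mathcal L_r[h])\ge-\varepsilon .
\end{equation}

\paragraph{Step 2: every leak acts as a randomized stopping time.}
The increments of $(W_3,\nu,S)$ after $t$ are independent of $\mathcal B_t$. Hence
\[
p(t)=\E[\xi\,|\,\mathcal G^1_t\vee\mathcal G^0_\infty],\qquad q(t)\triangleq\E[p(t)^2|\mathcal G^0_t]=\E[p(t)^2|\mathcal G^0_\infty].
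\]
By the conditional Jensen inequality, $q$ is nondecreasing with values in $[0,1]$. Take its right-continuous version. This is $\G^0$-adapted, and agrees a.s.\ with $q(t)$ for all but countably many $t$. The stopping times $\tau_u=\inf\{t:q(t)\ge u\}$ satisfy $q(t)=\int_0^1\mathbf 1_{\{\tau_u\le t\}}du$.

Write $\tau=\tau_u$, and let $\E$ include the average over $u\in(0,1)$. Since $y$ is $\G^0$-adapted, $[h]=r\E\int_\tau^\infty e^{-rt}yy^\top dt$. For a symmetric matrix $\Lambda$, apply It\^o's formula to $e^{-rt}\ip{\Lambda y}{y}$ on $[\tau,\infty)$. This gives
\begin{equation}\label{stop}
\tr(\Lambda\mathcal L_r[h])=\E\Big[e^{-r\tau}\Big(r\ip{\Lambda y(\tau)}{y(\tau)}+r\int_\tau^\infty e^{-r(t-\tau)}\tr\big(\Lambda G(t)G(t)^\top\big)dt\Big)\Big],
\end{equation}
where the integrand is zero on $\{\tau=\infty\}$.

\paragraph{Step 3: stopping is rarely worthwhile.}
Set $\alpha=r\E[e^{-r\tau}|y(\tau)|^2]$ and $\beta=\E e^{-r\tau}$. Take $\Lambda=\Delta_2^r$ in \eqref{stop}. By \eqref{threat}, there is $\gamma>0$ such that for small $r$ the second term in the parentheses is at most $-2\gamma$, whatever the value of $\tau$. Choose $C_0>\sup_r\|\Delta_2^r\|$. Then \eqref{part} gives
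\begin{equation}\label{ab1}
2\gamma\beta-C_0\alpha\le\varepsilon .
\end{equation}
Since $A$ is Hurwitz and $G$ is bounded, $y_k^*=\sup_{[k,k+1]}|y|$ satisfies $\mathbb P(y_k^*>b)\le Ce^{-cb^2}$ uniformly in $k$. Thus
\begin{equation}\label{ab2}
2C_0\alpha-\gamma\beta\le\sum_{k\ge0}e^{-rk}\,\E\big(2C_0r(y_k^*)^2-\gamma\big)^+\le Ce^{-c/r}.
\end{equation}
Adding \eqref{ab1} and \eqref{ab2} gives $C_0\alpha+\gamma\beta\le\varepsilon+Ce^{-c/r}$. Now take for $\Lambda$ the solution of $r\Lambda-A^\top\Lambda-\Lambda A=I$, which is bounded in $r$. Then \eqref{stop} gives $\|h\|^2\le C(\alpha+\beta)$.

Finally, $U(\G^1)=G_0G_0^\top+O(\|h\|^2)$ and $F_3f=F_3(y_0+z_3)+F_3h$. The term $F_3(y_0+z_3)$ is the same in $\G^0$ and $\G^1$. Inserting these facts into \eqref{J3} proves:

\begin{theorem}\label{t:sign}
Fix a threat scheme. For all small $r$, every $\varepsilon$-reply to a sign strategy satisfies
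\[
\|E_{\G^1}z-y_0\|+\big|J_3-j_3+\tr(\Delta_3^rG_0G_0^\top)\big|\le C(\sqrt\varepsilon+e^{-c/r}).
\]
\end{theorem}

\subsubsection{When secrecy can be sustained}

Let $v^{\rm s}\triangleq F_3z_3$. This is the same in every filtration, because $W_3$ is an $\F$-Brownian motion. It is Player 3's optimal control when all players use only $W_3$, and his cost is then $j_3$. We measure the distance from this outcome by
\[
\ell(v_2,v_3)\triangleq\|E_{\G^1}z\|+\|v_3-v^{\rm s}\|.
\]
Define
\begin{equation}\label{theta}
\begin{gathered}
\mathcal U\triangleq\{U\succeq0:\ U=\sigma_1\sigma_1^\top+AX+XA^\top\text{ for some }X\succeq0\},\\
\theta\triangleq\min_{U\in\mathcal U}\tr\big(\Delta_2(\sigma_2\sigma_2^\top+U)\big),\qquad
\lambda\triangleq\sup\{\ip{\Delta_2w}{w}:\ w\in\mathcal R_2,\ |w|=1\}.
\end{gathered}
\end{equation}
Any $X$ occurring here equals $\Gamma_1-\int_0^\infty e^{At}Ue^{A^\top t}dt\preceq\Gamma_1$. So $\mathcal U$ is compact, and $X,U$ have ranges in $\mathcal R_1$. The pair $(X,U)=(\Gamma_1,0)$ is feasible.

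\paragraph{The case $\theta<0$.}
Mix a minimizer with a small weight of $(\Gamma_1,0)$. This gives a feasible $(X,U)$ such that $X$ has range $\mathcal R_1$ and $\tr(\Delta_2(\sigma_2\sigma_2^\top+U))<0$. Put $H=U^{1/2}X^\dagger$, so that $XH^\top HX=U$. Consider the observation $Hz_1dt+d\widetilde W$, where $\widetilde W$ is a Brownian motion drawn from $\omega_3$.

The Kalman--Bucy filter of $z_1$ is $\int_0^te^{A(t-s)}X(s)H^\top d\nu_1(s)$. Here $\nu_1$ is the innovation Brownian motion and
\[
\dot X(t)=AX(t)+X(t)A^\top+\sigma_1\sigma_1^\top-X(t)H^\top HX(t),\qquad X(0)=0 .
\]
For Hurwitz $A$, this equation has a unique positive semidefinite stationary solution, and $X(t)$ converges to it \cite[Chapter 4]{KwS}. That solution is $X$. So $\nu'=(W_2,\nu_1)$, with $\nu$ absent and $G(t)=(\sigma_2,X(t)H^\top)$, is a threat scheme. Theorem \ref{t:sign} applies with $y_0=0$.

\paragraph{The case $\lambda<0$.}
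Let $v_3=v^{\rm s}$, which is linear. Then $z_1$ is independent of $\G^2$, so $U(\G^1)$ has range in $\mathcal R_2$. For small $r$, \eqref{reply}, \eqref{gain} and \eqref{pos} give
\[
-\varepsilon\le\tr(\Delta_2^rU(\G^1))\le-c\|E_{\G^1}z\|^2 .
\]

\paragraph{A necessary condition.}
Suppose that $r,\varepsilon\le\delta\le1$ and that some $\varepsilon$-reply to $v_3$ has $\ell\le\delta$. For available $\G$, the definition of $\Phi$ and \eqref{gain} give
\[
\Phi(\G,v_3)=\Phi(\G,v^{\rm s})+O(\delta)=\Phi(\F^3,v^{\rm s})-\tr(\Delta_2^rU(\G))+O(\delta).
\]
Since $U(\G^1)=O(\delta^2)$, \eqref{reply} implies
\begin{equation}\label{nec}
\tr(\Delta_2^rU(\G))\le C\delta\quad\text{for all available }\G .
\end{equation}
In each remaining case we contradict \eqref{nec} for small $\delta$.

\paragraph{The case $\theta>0$.}
Let $\G$ be generated by $\G^0$ and $W_2$. Then $E_\G z=z_2+m_1$, where $m_1=E_\G z_1$ and $\E[m_1z_2^\top]=\E[z_1z_2^\top]=0$. By \eqref{pos}, $U(\G)=\sigma_2\sigma_2^\top+U_1$ with $U_1=\mathcal L_r[m_1]\succeq0$. The matrix $X=[z_1]-[m_1]\succeq0$ is bounded, and
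\[
U_1=\sigma_1\sigma_1^\top+AX+XA^\top-rX .
\]
As $r\to0$, every limit point of such $U_1$ lies in $\mathcal U$. Hence $\tr(\Delta_2^rU(\G))\ge\theta-o(1)$, contradicting \eqref{nec}.

\paragraph{The case $\lambda>0$, with $v_3$ linear.}
Here Player 2 uses a weak, noisy leak, which a Gaussian public signal cannot amplify. Choose $w=\Gamma_2w_0$ with $\ip{\Delta_2w}{w}>0$. For $0<\kappa\le1$, let $\G$ be generated by $\G^0$ and
\[
\kappa\int_0^t\ip{w_0}{z_2(s)}ds+\widetilde W(t),
\]
where $\widetilde W$ is a real Brownian motion drawn from $\omega_2$. This filtration is available.

Let $\mathcal N\subset L^2(\Omega)$ be the Gaussian space spanned by the $W_i$ and the centered integrals of $v_3$. It is independent of $\widetilde W$. Let $\Pi_t$ be the projection in $\mathcal N$ onto the closed span of the centered variables generating $\mathcal G^0_t$. Define $\Theta_t:\mathcal N\to L^2[0,t]$ by $(\Theta_tu)(s)=\E[u\ip{w_0}{z_2(s)}]$. Its adjoint is $\Theta_t^*\phi=\int_0^t\phi(s)\ip{w_0}{z_2(s)}ds$. By the It\^o isometry and Young's convolution inequality, $\|\Theta_t\|\le C$ for all $t$.

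Take $u=\ip{b}{z(t)}$ with $|b|=1$, and put $\tilde u=(I-\Pi_t)u$. Gaussian conditioning is orthogonal projection. So, with $|\cdot|_{L^2}$ denoting the relevant $L^2$ norm,
\begin{align*}
\E\big(u-\E[u|\mathcal G_t]\big)^2&=\min_{\phi\in L^2[0,t]}\Big\{|\tilde u-\kappa(I-\Pi_t)\Theta_t^*\phi|_{L^2}^2+|\phi|_{L^2}^2\Big\}\\
&=|\tilde u|_{L^2}^2-\kappa^2\big\langle\big(I+\kappa^2\Theta_t(I-\Pi_t)\Theta_t^*\big)^{-1}\Theta_t\tilde u,\Theta_t\tilde u\big\rangle .
\end{align*}
It follows that
\begin{equation}\label{weak}
\E\big(\E[u|\mathcal G_t]\big)^2=\kappa^2|\Theta_tu|_{L^2}^2+O\big(\kappa^4+|\Pi_tu|_{L^2}\big).
\end{equation}
The main term does not depend on $v_3$. Since $\operatorname{Cov}z_2(s)\to\Gamma_2$, as $t\to\infty$ we have
\[
|\Theta_tu|_{L^2}^2=\int_0^t\ip{b}{e^{A(t-s)}\operatorname{Cov}(z_2(s))w_0}^2ds\ \longrightarrow\ \ip{M_wb}{b},
\]
where $M_w=\int_0^\infty e^{As}ww^\top e^{A^\top s}ds$. The average of $|\Pi_tu|_{L^2}$ against $re^{-rt}dt$ is at most $\|E_{\G^0}z\|\le\ell\le\delta$. Averaging \eqref{weak} thus gives $[E_\G z]=\kappa^2M_w+O(\kappa^4+\delta)+o(1)$. Since $\mathcal L_0M_w=ww^\top$,
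\[
\tr(\Delta_2^rU(\G))=\kappa^2\ip{\Delta_2w}{w}+O(\kappa^4+\delta)+o(1).
\]
Fixing $\kappa$ small and then taking $\delta$ small contradicts \eqref{nec}. The four cases give the following criteria.

\begin{theorem}\label{t:sec}
For all sufficiently small $r$:
\begin{itemize}
\item[(a)] If $\theta<0$, there is a sign strategy whose $\varepsilon$-replies all satisfy $\ell+|J_3-j_3|\le C(\sqrt\varepsilon+e^{-c/r})$.
\item[(b)] If $\theta>0$, then $\ell\ge c$ for every $v_3$ and every $\varepsilon$-reply with $\varepsilon\le c$.
\item[(c)] If $\lambda<0$, all $\varepsilon$-replies to the linear strategy $v^{\rm s}$ satisfy $\ell\le C\sqrt\varepsilon$.
\item[(d)] If $\lambda>0$, then $\ell\ge c$ for every linear $v_3$ and every $\varepsilon$-reply with $\varepsilon\le c$.
\end{itemize}
\end{theorem}

\begin{remark}
A linear strategy fails as soon as Player 2 would like to disclose one direction of his information. A sign strategy needs only that he dislike, on balance, disclosing all of it together with a part of $W_1$ chosen by Player 3.
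\end{remark}

\subsubsection{The cost of linearity}

Assume that Player 3 prefers secrecy, in the sense that
\begin{equation}\label{pref}
\Delta_3\text{ is negative definite on }\mathcal R_1+\mathcal R_2 .
\end{equation}
The range of $U(\G^1)$ lies in this subspace, and $F_3f=v^{\rm s}+F_3m$. For small $r$, \eqref{pos} therefore gives
\[
\Psi\ge j_3+c\|m\|^2+c\|v_3-v^{\rm s}-F_3m\|^2\ge j_3+c\,\ell^2 .
\]
By \eqref{J3}, $\underline V\ge j_3$. Moreover, in cases (b) and (d) of Theorem \ref{t:sec} there is $\varepsilon_0>0$, independent of $r$, such that
\begin{equation}\label{robust}
J_3\ge j_3+c\quad\text{for every $\varepsilon_0$-reply to the strategies concerned.}
\end{equation}

Consider Example \ref{ex}. There $A=-I$, $B_2=B_3=0$, $\sigma_2=\mathbf e_1$, $\sigma_1=\mathbf e_3$ and $\sigma_3=0$, so $j_3=0$. In the deterministic problem with $r=0$, Player 1's Riccati equation in each market is $3-2p-p^2=0$. Its nonnegative root is $p=1$, so $u_1=-x_1$ and $u_2=-x_3$.

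After a unit shock, the stock deviation is thus $e^{-2t}$ instead of $e^{-t}$, and the load is $e^{-2t}-e^{-t}$ instead of $0$. The integrals of their squares are $\frac14$ instead of $\frac12$, and $\frac1{12}$ instead of $0$. For $w=w_1\mathbf e_1+w_3\mathbf e_3$, \eqref{Delta} gives
\[
\ip{\Delta_2w}{w}=\tfrac14w_1^2-\tfrac12w_3^2,\qquad \ip{\Delta_3w}{w}=-\tfrac1{12}(w_1^2+w_3^2).
\]
Also $\mathcal U=\{u\,\mathbf e_3\mathbf e_3^\top:0\le u\le1\}$. Hence \eqref{pref} holds, $\theta=-\frac14$ and $\lambda=\frac14$. The process $\nu'=(W_1,W_2)$ is a threat scheme, and $\delta\xi(W_1,W_2,0,0)$ is a sign strategy for small $\delta=\delta(r)>0$.

Now perturb all coefficients $A,B_i,\sigma_i,Q_i,R_i$ of the example by at most a small $\eta$, keeping $Q_i\succeq0$. The admissible strategies and the filtrations \eqref{info} do not depend on the coefficients. The processes $z_i$ and the operators \eqref{ops} change by $O(\eta)$ in norm. So $J_2$ and $J_3$ change by $O(\eta)$ on bounded sets of $(v_2,v_3)$.

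Only $\|v_3\|\le C$ matters, since otherwise $J_3\ge1$. Comparison with $v_2=0$ then shows that all $1$-replies are bounded, in both games. Hence, for small $\varepsilon$, an $\varepsilon$-reply in the perturbed game is an $(\varepsilon+C\eta)$-reply in the original one. Theorem \ref{t:sign} and \eqref{robust}, applied in the original game, give part (c) below. We have proved:

\begin{theorem}\label{t:gap}
For all sufficiently small $r$:
\begin{itemize}
\item[(a)] Assume \eqref{pref}. If $\theta<0$, then $j_3\le\underline V(r)\le\overline V(r)\le j_3+Ce^{-c/r}$. If $\theta>0$, then $\underline V(r)\ge j_3+c$. If $\lambda>0$, then $\underline V_{\rm lin}(r)\ge j_3+c$.
\item[(b)] In Example \ref{ex}, $\underline V_{\rm lin}(r)\ge c$ and $\overline V(r)\le Ce^{-c/r}$. A fair coin toss between two linear strategies achieves this upper bound.
\item[(c)] For small $\eta$, every game whose coefficients are within $\eta$ of Example \ref{ex} has $\underline V_{\rm lin}(r)\ge c$ and $\overline V(r)\le C(\sqrt\eta+e^{-c/r})$.
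\end{itemize}
In particular, for every $K$ there is a nonempty open set of coefficients, with all $Q_i\succ0$, on which $\underline V_{\rm lin}(r)>K\,\overline V(r)$ for all small $r$.
\end{theorem}

\subsubsection{The limiting value for a scalar drift matrix}

Finally we drop \eqref{pref} and let $A=-aI$ with $a>0$. Put $W=(W_1,W_2)$, $\sigma=(\sigma_1,\sigma_2)$ and $D_i=\sigma^\top\Delta_i\sigma$. Let $E_2$ be the coordinate projection onto the $W_2$ block. Define
\begin{equation}\label{sdp}
\pi\triangleq\max\big\{\tr(D_3Z):\ 0\preceq Z\preceq Z'\preceq I,\ \ Z'\succeq E_2,\ \ \tr\big(D_2(Z'-Z)\big)\le0\big\}.
\end{equation}
Let $\pi^*$ be the sum of the positive eigenvalues of $D_3$. Assume that $D_2$ has a negative eigenvalue, with unit eigenvector $w$.

For the upper bound, note that $(Z,Z')=(I-ww^\top,I)$ is feasible and satisfies the trace constraint strictly. By convexity, pairs with strict inequality come arbitrarily close to the value $\pi$. For such a pair, let $\mathcal O=(Z^{1/2},(Z'-Z)^{1/2},(I-Z')^{1/2})$, so that $\mathcal O\mathcal O^\top=I$. With a Brownian motion $\widetilde W$ drawn from $\omega_3$, the process
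\[
(\nu,\nu',\nu'')=\mathcal O^\top W+(I-\mathcal O^\top\mathcal O)\widetilde W
\]
is a standard Brownian motion, and $W=Z^{1/2}\nu+(Z'-Z)^{1/2}\nu'+(I-Z')^{1/2}\nu''$. Since $E_2\preceq Z'\preceq I$, the last term has no $W_2$ component. So $(\nu,\nu')$ is a threat scheme with $G_0=\sigma Z^{1/2}$ and $G=\sigma(Z'-Z)^{1/2}$. Theorem \ref{t:sign} gives $\overline V\le j_3-\pi+o(1)$.

For the lower bound, write $z=\sigma\zeta$ with $\zeta(t)=\int_0^te^{-a(t-s)}dW(s)$, so that $[\zeta]=I/(r+2a)$. Put $Z(\G)=(r+2a)[E_\G\zeta]$. Then $U(\G)=\sigma Z(\G)\sigma^\top$ and $0\preceq Z(\G)\preceq I$. By \eqref{J3}, $\underline V\ge j_3-\pi^*-o(1)$.

Suppose in addition that $B_3=0$. Then $\Phi(\G,v_3)=j_2-\tr(\Delta_2^rU(\G))$ by \eqref{voi}. For an $\varepsilon$-reply, let $\G$ be the available filtration generated by $\G^1$ and $W_2$. Put $Z=Z(\G^1)$ and $Z'=Z(\G)$. Then $Z\preceq Z'$. Also $Z'\succeq E_2$, because $I-Z'=(r+2a)[\zeta-E_\G\zeta]$ vanishes on the $W_2$ block. By \eqref{reply}, $\tr(D_2(Z'-Z))\le\varepsilon+o(1)$. Hence all limit points of $(Z,Z')$ as $\varepsilon,r\to0$ are feasible in \eqref{sdp}, and \eqref{J3} gives $\underline V\ge j_3-\pi-o(1)$. This proves our last result.

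\begin{theorem}\label{t:val}
Let $A=-aI$ with $a>0$, and let $D_2$ have a negative eigenvalue. As $r\to0$,
\[
j_3-\pi^*-o(1)\le\underline V(r)\le\overline V(r)\le j_3-\pi+o(1).
\]
If $B_3=0$ or $\pi=\pi^*$, both values equal $j_3-\pi+o(1)$, and sign strategies are asymptotically optimal.
\end{theorem}

\section{Conclusions and Prospects}

When followers learn from the controls they see, a third level changes the nature of the LQ Stackelberg game. With two levels, only the second moments of the follower's estimates matter, and linear strategies suffice. With three, the top leader also cares which further disclosures his signal leaves open to the middle player. A secret sign leaves the estimates unchanged but reduces those disclosures to a stopping decision. This lets the top leader deter a leak that he never observes.

Several questions remain open. We have not found the value for a general drift matrix, or for $B_3\ne0$ when $\pi<\pi^*$. In those cases delayed disclosure may be useful, and it can expose the sign. The boundary cases $\theta=0$ and $\lambda=0$ are not settled. We also do not treat a finite horizon, more than three levels, or the multiplicative noise allowed in \cite{KS}, under which the state is no longer an odd function of the noise.

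\end{document}
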